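\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Real}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\bd}{\mathbf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Root-$L$ and Efficient Semiparametric Estimation of First-Price Auction Models with Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-price auctions in which each value is the product of an unobserved auction effect and a private component that satisfies conditional moment restrictions. We show that the parameters can be estimated at the parametric rate, locally uniformly, if and only if a rank condition holds. The condition does not involve the distribution of the unobserved effect. It fails for the mean value when the number of bidders is fixed, and it holds whenever that number varies exogenously. Under the condition we construct an asymptotically normal two-step estimator, and a refinement that attains the semiparametric efficiency bound.
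\end{abstract}

\section{Introduction}

Bidders usually know more about the object for sale than the analyst does. If this common information is left out of an auction model, variation across auctions is mistaken for private information. Since Krasnokutskaya (2011), the standard remedy has been to write each value as the product of an unobserved auction effect and a private component. The log bids in an auction are then repeated measurements of the log effect. The lemma of Kotlarski (1967) separates the two distributions, and the first-order condition of Guerre, Perrigne and Vuong (2000) (hereafter, GPV) converts bids into values.

Two lines of work bear on the precision of this procedure. The first studies deconvolution from repeated measurements. It includes Li and Vuong (1998), Bonhomme and Robin (2010), Kato, Sasaki and Ura (2021), Kurisu and Otsu (2022), Capitao-Miniconi, Gassiat and Leh\'ericy (2024), and Chen and Zhang (2025). Its rates are nonparametric and depend on the decay of characteristic functions. The second studies finite-dimensional parameters in auctions without unobserved heterogeneity. Aryal, Gabrielli and Vuong (2014) (hereafter, AGV) describe values by conditional moment restrictions and propose a two-step GMM estimator aimed at the rate $\sqrt L$, where $L$ is the number of auctions. Pinkse and Schurter (2019) obtain efficient estimators of objects such as the bidder's surplus.

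AGV also sketch a version of their method for unobserved heterogeneity. They leave open whether the rate $\sqrt L$ can then be reached, and they close by asking for the asymptotic and efficiency properties of semiparametric estimators in that model. We answer these questions. To our knowledge, neither the $\sqrt L$-estimable parameters of the value distribution nor their efficiency bound has been determined before in this model.

Let bidder $j$ have value $UV_j$, where the analyst does not observe $U$. Let $Z=(X,I)$ collect the covariates and the number of bidders. Following AGV, suppose that
\begin{equation}
\E[M(V,Z;\theta_0)\mid Z]=0 \label{eq:mom}
\end{equation}
for a known smooth function $M$ with values in $\Real^q$. The distributions of $U$ and $V$ are otherwise nonparametric. We obtain three results.

First, unobserved heterogeneity acts like one extra unknown for each value of $Z$, namely the location of the bid support. This unknown shifts the moments in the direction of $\partial M/\partial v$ evaluated at the highest value. If the Jacobian in $\theta$ has full rank once that direction is removed, we construct a $\sqrt L$-consistent and asymptotically normal estimator. It needs only two bids per auction, and its rate does not depend on the dimension of $X$. The variable $\ln U$ needs four moments and nothing else, so it may be normal or discrete.

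Second, the rank condition is necessary. When it fails and $\ln U$ has a positive density with finite Fisher information, no estimator is locally uniformly $\sqrt L$-consistent, even if that density is known.

Third, when the condition holds we characterize the semiparametric efficiency bound and attain it. As in Hirano and Porter (2003), the model is non-regular, since the support of the data depends on the unknowns.

The mean value illustrates the first two results. Let $B\in[\underline v,\overline b_I]$ be the bid when $U=1$, and let $T_I=\ln(\overline b_I/\underline v)$. The first-order condition gives
\begin{equation}
(I-1)\E[V\mid I]=(I-2)\E[B\mid I]+\underline v\,e^{T_I}. \label{eq:mean}
\end{equation}
It turns out that $\E[B\mid I]$ can be estimated at the rate $\sqrt L$, and $T_I$ slightly faster. The endpoint $\underline v$ cannot. One can slide the support of log bids and adjust the density near its two ends, leaving almost no trace in the data. With one auction size, (\ref{eq:mean}) is thus one equation in two unknowns. A second size with the same value distribution supplies the missing equation.

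Several ingredients have antecedents. Grundl and Zhu (2019) use variation in $I$ to identify risk aversion under unobserved heterogeneity, and Armstrong (2013) gives bounds on mean values. Jumps of bid densities and extreme gaps between bids are used for identification by Guerre and Luo (2026) and Luo (2026). Evdokimov and White (2012) use analyticity to allow zeros in characteristic functions. Woodroofe (1972) found the rate $\sqrt{L\ln L}$ for an endpoint at which a density vanishes linearly. We also use influence function corrections (Newey, 1994), sample splitting (Bickel, 1982), and growing lists of moments (Chamberlain, 1987).

Section 2 presents the model and the estimator. Section 3 states the asymptotic results, Section 4 works out the rank condition in three examples, and Section 5 concludes. All proofs are in the Appendix.

\section{The Model}

\subsection{The Symmetric IPV Model with Unobserved Heterogeneity}

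An object is sold by first-price sealed-bid auction to $I$ risk neutral bidders, with no binding reserve price. The bidders observe $(U,Z)$ and play the symmetric equilibrium. Bidder $j$ then bids $UB_j$, where $B_j$ is her bid when $U=1$ (Krasnokutskaya, 2011). Let $W=\ln U$, and let $[\tau(Z),\tau(Z)+T(Z)]$ be the support of $\ln B_j$. The observed log bids $Y=(Y_1,\ldots,Y_I)$ are
\[
Y_j=W+\tau(Z)+T(Z)\xi_j ,
\]
where $\xi_j\in[0,1]$ has conditional distribution $G(\cdot|Z)$ and density $g(\cdot|Z)$. We write $\eta=(\tau,T,g)$ and $\|\eta\|=|\tau|+|T|+\|g\|_\infty$. In this notation the GPV first-order condition is $V_j=v(\xi_j)$, where
\begin{equation}
v(\xi)=b(\xi)\Big\{1+\frac{T\,G(\xi)}{(I-1)g(\xi)}\Big\},\qquad b(\xi)=e^{\tau+T\xi}. \label{eq:gpv}
\end{equation}
The lowest value is $e^\tau$. Conversely, any $\eta$ for which $v$ is differentiable and strictly increasing arises in equilibrium from the value distribution $F=G\circ v^{-1}$ (GPV, Theorem 1). We may therefore place assumptions on $\eta$. The left side of (\ref{eq:mom}) becomes
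\[
\Psi(\eta,z;\theta)=\int_0^1M(v(\xi),z;\theta)\,g(\xi)\,d\xi .
\]

Let $C^R$ denote the functions whose derivatives up to order $R-1$ are Lipschitz, normed by the largest essential supremum of the derivatives up to order $R$. The constant $\bar c$ and the integer $R$ below are known.

\medskip\noindent{\bf Assumption A1:} {\em
\begin{itemize}
\item[(i)] The auctions $\ell=1,\ldots,L$ are i.i.d. The vector $Z$ has density $f$ on $[0,1]^d\times\cI$, where $d\ge0$ and $\cI\subset\{2,3,\ldots\}$ is finite.
\item[(ii)] Given $Z$, the variables $V_1,\ldots,V_I$ are i.i.d.
\item[(iii)] $W\sim F_W$ is independent of $(Z,V_1,\ldots,V_I)$, with $\E[W]=0$ and $\E[W^4]\le\bar c$.
\end{itemize}}

\noindent{\bf Assumption A2:} {\em
\begin{itemize}
\item[(i)] For each $I$, the functions $f,\tau,T$ of $x$ and the function $g$ of $(\xi,x)$ have $C^R$ norm at most $\bar c$, where $R\ge 2d+7$.
\item[(ii)] $f$, $T$, $g$ and $\partial v/\partial\xi$ are at least $1/\bar c$.
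\item[(iii)] $\cI$ is partitioned into known blocks, within each of which $\tau(x,I)$ does not depend on $I$.
\end{itemize}}

The conditions on $\eta$ in A2-(i) and (ii) hold for large $\bar c$ if the value quantile function is positive, is $C^{R+1}$ jointly with $x$, and has slope bounded away from zero. A2-(iii) imposes nothing when all blocks are singletons. With one block, it says that the lowest possible value does not depend on the number of bidders.

Two derivatives, evaluated at the truth, determine our results:
\begin{equation}
C(z)=\frac{\partial\Psi}{\partial\theta^\top},\qquad
\kappa(z)=\frac{b(1)}{I-1}\,M_v(v(1),z;\theta_0), \label{eq:kappa}
\end{equation}
where $M_v=\partial M/\partial v$.

\medskip\noindent{\bf Assumption A3:} {\em
\begin{itemize}
\item[(i)] $M$ is infinitely differentiable in $(v,x,\theta)$ for $v>0$, and $\theta_0$ is interior to a compact set $\Theta$.
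\item[(ii)] $\theta_0$ is the only solution of (\ref{eq:mom}) in $\Theta$, and $\int C(z)^\top C(z)\,dz$ is nonsingular.
\item[(iii)] $\kappa(z)\neq0$ for every $z$.
\end{itemize}}

A {\em structure} is a collection $P=(\theta_0,f,\eta(\cdot),F_W)$ satisfying A1--A3. We write $P_L\to P$ if the parameters converge, $(f,\eta)$ converges uniformly, and $F_W$ converges weakly.

For each $x$, stack the matrices $C(x,I)$, $I\in\cI$, into a matrix $C(x)$ with $q|\cI|$ rows. Let $N(x)$ have one column for each block. That column contains $\kappa(x,I)$ in the rows of each $I$ in the block, and zeros elsewhere. Let $\Pi(x)$ be the orthogonal projection onto the orthogonal complement of the columns of $N(x)$. The rank condition is
\begin{equation}
\Gamma=\int C(x)^\top\Pi(x)C(x)\,dx\quad\text{is nonsingular.}\tag{RC}
\end{equation}

\subsection{The Two Step Estimator}

The estimator uses $D=|Y_1-Y_2|$ and $Y_*=\min(Y_1,Y_2)$. For $s\in[0,1]$ define
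\[
k_g(s)=(k_1(s),k_2(s))=\int_0^{1-s}(1,\xi)\,g(\xi)g(\xi+s)\,d\xi ,
\]
and set $k_g(s)=0$ for $s>1$. Since $W$ has mean zero and is independent of $(D,Z)$,
\begin{equation}
\tfrac12\E\big[(1,(Y_*-\tau)/T)\,;\,D/T\in ds\mid Z\big]=k_g(s)\,ds, \label{eq:pair}
\end{equation}
whatever $F_W$ is.

The first step uses $n_0=\lceil L/\ln L\rceil$ auctions. Let $K_0$ be a $C^\infty$ kernel supported on $[0,1]$, with integral one and vanishing moments of orders $1,\ldots,R-1$. With $h=L^{-1/(2R+2d+2)}$, put
\[
H_s=\frac1{2h}K_0\Big(\pm\frac{D-s}{h}\Big)(1,Y_*),\qquad s\in[0,\bar c],
\]
where the sign is $+$ for $s\le1/(2\bar c)$ and $-$ otherwise. By (\ref{eq:pair}), $\E[H_s|Z]=\bar H_s(\eta(Z))$ for a known function $\bar H_s$. Divide $[0,1]^d$ into cubes of side $1/\lceil h^{-2}\rceil$. For each $I$ and each cube, regress $H_s$ on the polynomials of degree $R-1$ in $X$, and call the fit $\hat H_s(z)$. Choose, measurably,
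\[
\hat\eta(z)\in\arg\min_{\eta\in\cE}\ \sup_s|\hat H_s(z)-\bar H_s(\eta)| .
\]
Here $\cE$ is the compact set of $\eta$ with $|\tau|\le\bar c$, $1/\bar c\le T\le\bar c$, and $g\ge1/\bar c$ a density of $C^R$ norm at most $\bar c$. Then replace $\hat\tau(x,I)$ by its average over the block of $I$. Let $\hat f$ be the projection density estimator on the same piecewise polynomials, truncated to $[1/\bar c,\bar c]$. Finally, let $\tilde\theta$ minimize $\int|\Psi(\hat\eta(z),z;\theta)|^2dz$ over $\Theta$.

The second step removes the first-order error of these estimates. Let $\ip\cdot\cdot$ be the inner product of $L^2[0,1]$, summed over the two components for pairs of functions. We show in the Appendix that, for $\eta,\tilde\eta\in\cE$,
\begin{equation}
\Psi(\eta)-\Psi(\tilde\eta)=\ip w\gamma+\Psi_T\,(T-\tilde T)+\kappa\,(\tau-\tilde\tau)+O(\|\eta-\tilde\eta\|^2), \label{eq:exp}
\end{equation}
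where $w$, $\Psi_T=\partial\Psi/\partial T$ and $\kappa$ are evaluated at $\tilde\eta$, and
\begin{equation}
\gamma=G-\tilde G-\frac{\tau-\tilde\tau}{\tilde T}\,\tilde g,\qquad
w=\frac{Tb}{I-1}\Big\{\frac Gg\,\frac{d}{d\xi}M_v(v)-(I-2)M_v(v)\Big\}. \label{eq:w}
\end{equation}
We estimate the first two terms of (\ref{eq:exp}) and project out the third.

For the first term, define an operator from $L^2[0,1]$ to pairs of functions in $L^2[0,1]$:
\begin{align*}
(\cL_g\gamma)_1(s)&=g(1)\gamma(1-s)-g(0)\gamma(s)-\int_0^{1-s}\big[\gamma(\xi)g'(\xi+s)+g'(\xi)\gamma(\xi+s)\big]d\xi,\\
(\cL_g\gamma)_2(s)&=(1-s)g(1)\gamma(1-s)-\int_0^{1-s}\big[\gamma(\xi)\,\partial_\xi\{\xi g(\xi+s)\}+\partial_\xi\{\xi g(\xi)\}\,\gamma(\xi+s)\big]d\xi .
\end{align*}
This is the linearization of $k_g$. The terms outside the integrals come from the jumps of the bid density at its endpoints, and they make the inversion of $\cL_g$ well posed (Lemma \ref{lem:op}). For each component of $w$, let $\alpha=(\alpha_1,\alpha_2)=\cL_g(\cL_g^*\cL_g)^{-1}w$, extended by zero beyond $1$, and let
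\begin{equation}
\psi=\tfrac12\Big\{\alpha_1\Big(\frac DT\Big)+\alpha_2\Big(\frac DT\Big)\frac{Y_*-\tau}T\Big\}-\ip\alpha{k_g}. \label{eq:psi}
\end{equation}

For the second term, let $K_1(u)=(28-18u)1(1\le u<2)$, $\delta_j=2^jL^{-1/3}$, $m=\lceil(\log_2L)/24\rceil$, and
\[
\zeta=\frac1{2m\,\hat g(0)\hat g(1)}\sum_{j=1}^m\frac1{\delta_j}K_1\Big(\frac{1-D/\hat T}{\delta_j}\Big).
\]
From here on, a hat means evaluation at $(\hat\eta(z),\tilde\theta)$. With $\dot k_g(s)=((sk_1)',sk_2')$, put
\begin{equation}
\check\psi=\hat\psi+\big\{\ip{\hat\alpha}{\dot k_{\hat g}}+\hat T\hat\Psi_T\big\}\zeta . \label{eq:check}
\end{equation}
Let $\check\psi^+\in\Real^{q|\cI|}$ contain $\check\psi/\hat f(Z)$ in the rows of the observed $I$ and zeros elsewhere. Define $\psi^+$ from $\psi/f(Z)$ in the same way. Let $\Pn$ be the average over the $n=L-n_0$ remaining auctions. For an instrument $a(x)$, the sample moment and the estimator are
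\begin{equation}
\hat S(a)=\int a^\top\hat\Pi\hat\Psi\,dx+\Pn\big[a^\top\hat\Pi\check\psi^+\big],\qquad
\hat\theta=\tilde\theta-\hat\Gamma^{-1}\hat S(\hat C), \label{eq:est}
\end{equation}
where $\hat\Psi$ is stacked over $I$.

\medskip\noindent{\bf Remark--} The procedure never estimates $F_W$ and never divides by a characteristic function.

\section{Asymptotic Properties}

\subsection{Consistency}

The first step converges at a polynomial rate for every $F_W$, with or without (RC).

\begin{proposition}\label{prop:1}
Under A1--A3,
\[
\sup_z\|\hat\eta(z)-\eta(z)\|+\|\hat f-f\|_\infty+|\tilde\theta-\theta_0|=o_p(L^{-1/3}).
\]
The same holds under any sequence of structures $P_L\to P$, with errors measured from $P_L$.
\end{proposition}

\subsection{Asymptotic Normality}

Let $\phi=-\Gamma^{-1}C(X)^\top\Pi(X)\psi^+$, and let $\hat\phi=-\hat\Gamma^{-1}\hat C^\top\hat\Pi\check\psi^+$ be its estimate.

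\begin{proposition}\label{prop:2}
Under A1--A3 and (RC),
\[
\sqrt L(\hat\theta-\theta_0)=\frac1{\sqrt L}\sum_{\ell=1}^L\phi(Y_\ell,Z_\ell)+o_p(1)\stackrel d\longrightarrow\mathcal N(0,\Sigma),\qquad\Sigma=\E[\phi\phi^\top],
\]
and $\Pn[\hat\phi\hat\phi^\top]\stackrel p\longrightarrow\Sigma$. Under any sequence of structures $P_L\to P$ with parameters $\theta_L$, the variable $\sqrt L(\hat\theta-\theta_L)$ has the same limit.
\end{proposition}

Thus $F_W$ affects the variance but not the rate.

\subsection{Necessity of the Rank Condition}

Lower bounds require the heterogeneity to be present, and they require room to perturb the model.

\medskip\noindent{\bf Assumption A4:} {\em
\begin{itemize}
\item[(i)] The bounds involving $\bar c$ in A1 and A2 are strict.
\item[(ii)] $W$ has a positive, absolutely continuous density $f_W$ on $\Real$, with $\int(f_W')^2/f_W<\infty$.
\item[(iii)] For each $z$, the components of $M_v(\cdot,z;\theta_0)$ are linearly independent on the support of $V$. For each $x$, their span contains $F(\cdot|x,I)^{I-2}$ for at most one $I$ in each block.
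\end{itemize}}

A4-(ii) covers lognormal heterogeneity. The last part of A4-(iii) is automatic for singleton blocks.

\begin{proposition}\label{prop:3}
Suppose that $P$ satisfies A1--A4 and that (RC) fails. There are structures $P_L\to P$, with the same $F_W$ and $f$ as $P$, such that $\sqrt L|\theta_L-\theta_0|\to\infty$ while the total variation distance between the laws of the sample under $P_L$ and $P$ tends to zero.
\end{proposition}

Hence any estimator whose error is $O_p(L^{-1/2})$ under $P$ has an error of larger order under $P_L$, with probability tending to one. Propositions \ref{prop:2} and \ref{prop:3} together show that, under A1--A4, (RC) is necessary and sufficient for locally uniform $\sqrt L$-consistency.

\subsection{Efficiency}

The estimator $\hat\theta$ leaves two kinds of restrictions unused. The first is the rest of (\ref{eq:mom}). For $a(x)$ equal to a monomial times a coordinate vector, form
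\begin{equation}
\hat S(a)-\Big(\int a^\top\hat\Pi\hat C\,dx\Big)(\tilde\theta-\hat\theta). \label{eq:type1}
\end{equation}

The second is independence. For $u\in\Real^I$ let $\Phi_u(\eta)=\prod_j\int e^{{\rm i}u_j(\tau+T\xi)}g(\xi)d\xi$. Then
\[
\E[e^{{\rm i}u^\top Y}\mid Z]=\cF_W\big(\textstyle\sum_j u_j\big)\,\Phi_u ,
\]
where $\cF_W$ is the characteristic function of $W$. The functional $\Phi_u$ has an expansion of the form (\ref{eq:exp}) with $\kappa=0$. Call its weight $w_u$, and define $\psi_u$ and $\check\psi_u$ as in (\ref{eq:psi}) and (\ref{eq:check}). Let each of $o(z)$ and $\tilde o(z)$ be a monomial in $x$ times the indicator of an auction size. Let $u$ and $\tilde u$ be rational vectors of those sizes with $\sum u_j=\sum\tilde u_j$. Form the real and imaginary parts of
\begin{equation}
\Pn[o\,e^{{\rm i}u^\top Y}]\ \Pn[\tilde o\,(\hat\Phi_{\tilde u}+\check\psi_{\tilde u})]
-\Pn[\tilde o\,e^{{\rm i}\tilde u^\top Y}]\ \Pn[o\,(\hat\Phi_u+\check\psi_u)] . \label{eq:type2}
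\end{equation}

List all the statistics (\ref{eq:type1}) and (\ref{eq:type2}) in a fixed order. Each estimates zero and is asymptotically linear. Let $\hat Q_J$ be the vector of the first $J$ statistics. Let $r_J$ be its influence function, given in the Appendix, and let $\hat r_J$ be the delta-method plug-in estimate of $r_J$. Define
\[
\hat\theta_J=\hat\theta-\Pn[\hat\phi\,\hat r_J^\top]\big(\Pn[\hat r_J\hat r_J^\top]+J^{-1}{\rm Id}\big)^{-1}\hat Q_J .
\]
Let $\mathcal R\subset L^2(P)$ be the closed span of the components of all the $r_J$. Let $\phi^*$ be the residual from projecting each component of $\phi$ on $\mathcal R$, and let $\Sigma^*=\E[\phi^*\phi^{*\top}]$.

A {\em path} is a family of structures $P_\varepsilon\to P$, with a differentiable parameter $\theta_\varepsilon$, that is differentiable in quadratic mean at $\varepsilon=0$. An estimator is {\em regular} if its error, multiplied by $\sqrt L$, has the same limit law under $P_{1/\sqrt L}$ for all paths.

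\begin{proposition}\label{prop:4}
There is a sequence $J_L\to\infty$, not depending on the structure, such that under A1--A3 and (RC) the estimator $\hat\theta^*=\hat\theta_{J_L}$ is regular and
\[
\sqrt L(\hat\theta^*-\theta_0)=\frac1{\sqrt L}\sum_{\ell=1}^L\phi^*(Y_\ell,Z_\ell)+o_p(1)\stackrel d\longrightarrow\mathcal N(0,\Sigma^*).
\]
If A4 also holds, then $\Sigma^*$ is positive definite and is the semiparametric efficiency bound. That is, the limit law of every regular estimator is the convolution of $\mathcal N(0,\Sigma^*)$ with another distribution.
\end{proposition}

The main point of the proof is that (\ref{eq:type1}) and (\ref{eq:type2}) exhaust the restrictions of the model to first order.

\section{Examples}

\subsection{A Single Moment}

Let $q=1$ and let all blocks be singletons. Then $\Pi=0$ and (RC) fails. Under A4, neither the mean value nor the coefficient vector of a regression $\E[\ln V|Z]=\theta_0^\top Z$ can be estimated locally uniformly at the rate $\sqrt L$. This applies to every method, including the three-step procedure sketched by AGV. The same is true of any exactly identified model with one auction size and no covariates.

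\subsection{Exogenous Participation}

Suppose that $|\cI|\ge2$ and that neither $F(\cdot|x,I)$ nor $M$ depends on $I$. Take $\cI$ as one block. Then $C(x,I)$ and $M_v(v(1),z;\theta_0)$ do not depend on $I$, whereas
\[
\frac{b(1)}{I-1}=\int_0^1F^{-1}(u|x)\,u^{I-2}du
\]
is strictly decreasing in $I$. So $C(x)\dot\theta$ can be a multiple of $N(x)$ only if it is zero. By A3-(ii), (RC) {\em always} holds. Two auction sizes thus deliver the parametric rate even when neither does alone. Here $\Sigma^*$ is the bound for the model that imposes (\ref{eq:mom}) and a common lowest value.

\subsection{Mean and Variance of Log Values}

Consider the leading specification of AGV with one auction size. With $\tilde X=(1,X^\top)^\top$, it sets $\E[\ln V|X]=\theta_1^\top\tilde X$ and ${\rm Var}[\ln V|X]=\exp(2\theta_2^\top\tilde X)$. Suppose that at the true structure the standardized log value is independent of $X$, with upper endpoint $\bar e>0$. Then
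\[
C\dot\theta=-\big(\dot\theta_1^\top\tilde x,\ 2e^{2\theta_2^\top\tilde x}\,\dot\theta_2^\top\tilde x\big)^\top,\qquad
\kappa\propto\big(1,\ 2\bar e\,e^{\theta_2^\top\tilde x}\big)^\top .
\]
(RC) fails if and only if $e^{\theta_2^\top\tilde x}\,\dot\theta_2^\top\tilde x\equiv\bar e\,\dot\theta_1^\top\tilde x$ for some $\dot\theta\ne0$. A nonconstant exponential is not a ratio of affine functions. So (RC) holds exactly when log values are heteroskedastic.

\section{Conclusions}

With unobserved heterogeneity, the obstacle to parametric-rate estimation of smooth moment models is the location of the bid support. The smoothness of the heterogeneity does not slow the estimator. When the moment restrictions or the variation in participation determine that location, standard inference and efficient estimation are both available. When they do not, no estimator reaches the parametric rate locally uniformly.

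Our results are asymptotic, and we have not examined finite-sample performance. The requirement $R\ge2d+7$ is sufficient, and we have not tried to minimize it. Proposition \ref{prop:4} proves that a suitable sequence $J_L$ exists but gives no practical rule for choosing it.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\bf Appendix\\ Proofs of Asymptotic Properties}\end{center}

We write $\lesssim$ and $\asymp$ for inequalities up to constants that do not depend on $L$, $z$ or $\eta\in\cE$. On $\cE$, uniform convergence of $g$ implies convergence of $g'$, by the Arzel\`a--Ascoli theorem.

\subsection*{Results for Propositions \ref{prop:1} and \ref{prop:2}}

We first verify (\ref{eq:exp}). The functional $\Psi$ has bounded second derivatives in the norm $\|\cdot\|$ on the convex set $\cE$. Let $A(0)=A(1)=0$. The derivative of $\Psi$ when $g$ moves in the direction $A'$ is
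\begin{equation}
\int\Big\{M(v)A'+M_v(v)\frac{Tb}{I-1}\Big(A-\frac GgA'\Big)\Big\}d\xi=\ip wA, \label{a:der}
\end{equation}
by integration by parts and $TbG/\{(I-1)g\}=v-b$. The derivative in $\tau$ is $\int M_v(v)vg$. Another integration by parts gives $\ip wg/T=\kappa-\int M_v(v)vg$. Substituting $A=G-\tilde G=\gamma+(\tau-\tilde\tau)\tilde g/\tilde T$ yields (\ref{eq:exp}). For a factor of $\Phi_u$, the same calculation gives $w=-{\rm i}u_jTe^{{\rm i}u_j(\tau+T\xi)}$ and $\kappa=0$, and the product rule applies.

Integration by parts also shows that $\cL_gA$ is the derivative of $k_g$ in the direction $A'$, and that $\cL_gg=-(0,k_1)$. Let $t=(\tau-\tilde\tau)/\tilde T$. Since $k_g$ is quadratic in $g$, we have uniformly on $[0,1]$
\begin{equation}
k_g+(0,tk_1)-k_{\tilde g}=\cL_{\tilde g}\gamma+O\big(t^2+\|g-\tilde g\|_\infty^2\big). \label{a:lin}
\end{equation}

Extend any pair $(e_1,e_2)$ from $[0,1]$ to $[-1,1]$ by $e_1(-s)=e_1(s)$ and $e_2(-s)=e_2(s)+se_1(s)$. If $\cF$ is the characteristic function of $t+\xi$, the extension of $k_g+(0,tk_1)$ has Fourier transform
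\begin{equation}
\big(\cF(u)\cF(-u),\ -{\rm i}\cF(u)\cF'(-u)\big). \label{a:ft}
\end{equation}
Taking the ratio of the two components is Kotlarski's argument.

\begin{lemma}\label{lem:op}
$\|\cL_g\gamma\|_2\gtrsim\|\gamma\|_2$ for all $\gamma\in L^2[0,1]$.
\end{lemma}

\begin{proof}
For $s\in[0,1/2]$, the terms outside the integrals in $\cL_g\gamma$ determine $\gamma(1-s)$ and $\gamma(s)$ through a triangular system with bounded inverse. The integrals define a compact operator $\mathcal K$. Thus $\|\gamma\|_2\lesssim\|\cL_g\gamma\|_2+\|\mathcal K\gamma\|_2$, and $\cL_g$ is bounded below if it is injective.

The Fourier transform of the extension of $\cL_g\gamma$ is the derivative of (\ref{a:ft}), at $t=0$, in the direction $\dot\cF(u)=-{\rm i}u\int e^{{\rm i}u\xi}\gamma(\xi)d\xi$. This holds for $\gamma\in C_c^\infty(0,1)$, and hence on $L^2$ by continuity. Suppose $\cL_g\gamma=0$, and put $r=\dot\cF/\cF$ near zero. The first component gives $r(u)+r(-u)=0$, and the second then gives $r'=0$. As $r(0)=0$ and $\dot\cF$ is entire, $\gamma=0$.

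The bound is uniform because $g\mapsto\cL_g$ is continuous in operator norm on the compact set $\cE$.
\end{proof}

It follows that $\cL_g^*\alpha=w$, and that $\alpha$ is an $L^2$-continuous function of $(\eta,z,\theta)$ on a compact set.

Let $\bar k_\eta(s)=T^{-1}(k_1,\ \tau k_1+Tk_2)(s/T)$, which is (\ref{eq:pair}) for $(1,Y_*)$ and $D$ in the original units. It is Lipschitz on $[0,\infty)$ and $C^R$ on $[0,T]$.

\begin{lemma}\label{lem:stab}
Let $\eta,\tilde\eta\in\cE$ and $\varepsilon=\sup_{0\le s\le\min(T,\tilde T)}|\bar k_\eta(s)-\bar k_{\tilde\eta}(s)|$. Then $\|\eta-\tilde\eta\|\lesssim\varepsilon^\nu$, where $\nu=(R-1)/(R+1/2)$.
\end{lemma}

\begin{proof}
We have $k_1(1)=0$ and $k_1(s)\gtrsim1-s$. Evaluation at $\min(T,\tilde T)$ therefore gives $|T-\tilde T|\lesssim\varepsilon$. By the Lipschitz property, the left side of (\ref{a:lin}) is $O(\varepsilon)$.

If $\varepsilon=0$, (\ref{a:ft}) shows that the characteristic functions of $t+\xi$ and $\tilde\xi$ have the same logarithmic derivative near zero. They are entire, so the two laws coincide and $\eta=\tilde\eta$. By compactness, $\varrho=|t|+\|g-\tilde g\|_\infty$ tends to zero uniformly as $\varepsilon\to0$.

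By (\ref{a:lin}) and Lemma \ref{lem:op}, $\|\gamma\|_2\lesssim\varepsilon+\varrho^2$. Also $t=-\gamma(0)/\tilde g(0)$ and $g-\tilde g=\gamma'+t\tilde g'$. Since $\gamma$ is bounded in $C^R$, the Gagliardo--Nirenberg inequality gives
\[
\varrho\lesssim\|\gamma\|_\infty+\|\gamma'\|_\infty\lesssim\|\gamma\|_2^\nu\lesssim\varepsilon^\nu+\varrho^{2\nu}.
\]
As $2\nu>1$, the last term is absorbed for small $\varepsilon$. For other $\varepsilon$ the claim is trivial.
\end{proof}

\subsection*{Proposition \ref{prop:1}}

\begin{proof}
Write $\bar H_s(\eta(z))$ as an integral over $(\xi_1,\xi_2)$. Its derivatives of order $R$ in $x$ are $O(h^{-R})$, because the differentiated integrand is $O(h^{-R-1})$ and is supported on a set of measure $O(h)$. On each cube it is therefore within $O(h^{2R}h^{-R})=O(h^R)$ of a polynomial of degree $R-1$.

By Bernstein's inequality, with probability tending to one the Gram matrices of the rescaled polynomials have eigenvalues $\asymp n_0h^{2d}$ in every cube. Truncate $W$ at $L^{1/4}\ln L$. With probability tending to one this changes no observation, and it changes $\E[H_s|Z]$ by $O(h^{-1}L^{-3/4})=o(h^R)$. The truncated $H_s$ is $O(h^{-1}L^{1/4}\ln L)$ and has conditional variance $O(h^{-2})$. On each of the two ranges of $s$ it is Lipschitz in $s$, with a constant polynomial in $L$. Apply Bernstein's inequality on a grid of polynomial size. The variance term dominates since $h^d\ge L^{-1/6}$, and
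\[
\sup_{s,z}|\hat H_s(z)-\bar H_s(\eta(z))|=O_p\Big(h^R+h^{-1}\sqrt{\frac{\ln L}{n_0h^{2d}}}\Big)=O_p(h^R\ln L).
\]
The same bound holds for $\|\hat f-f\|_\infty$.

For $\eta\in\cE$ and $s\le T$, the one-sided kernel gives $\bar H_s(\eta)=\bar k_\eta(s)+O(h^R)$. The definition of $\hat\eta$ and Lemma \ref{lem:stab} then give $\sup_z\|\hat\eta-\eta\|=O_p\{(h^R\ln L)^\nu\}$. Averaging $\hat\tau$ within blocks preserves this bound. It is $o_p(L^{-1/3})$ when $R^2-(2d+6)R>d+1$, which follows from $R\ge2d+7$.

By the definition of $\tilde\theta$, $\int|\Psi(\eta(z),z;\tilde\theta)|^2dz\lesssim\sup_z\|\hat\eta-\eta\|^2$. Uniqueness in A3-(ii) gives consistency, and the full-rank Jacobian gives the rate. The bounds for $\hat\eta$ and $\hat f$ are uniform over structures. The last argument also holds along $P_L\to P$, because $\Psi$ and its $\theta$-derivatives converge uniformly.
\end{proof}

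\subsection*{Proposition \ref{prop:2}}

\begin{proof}
We work under $P_L\to P$ and omit the index $L$ from true quantities. Expectations are conditional on the first subsample. Let $\varrho=o_p(L^{-1/3})$ be the total error in Proposition \ref{prop:1}, and let $\lambda=T/\hat T$. Define $t$ and $\gamma$ with $\tilde\eta=\hat\eta$. All bounds are uniform in $z$.

\step{Step 1.} We show that
\begin{equation}
\E[\zeta|Z]=\lambda-1+o_p(L^{-1/2}),\qquad\E[\zeta^2|Z]=O_p(1/\ln L). \label{a:zeta}
\end{equation}
With probability tending to one, $|\lambda-1|\le\delta_1$. For $u\in[1,2]$, half the density of $D/\hat T$ at $1-\delta_ju$ is then
\[
\lambda^{-1}k_1\{(1-\delta_ju)/\lambda\}=g(0)g(1)(\delta_ju+\lambda-1)+O(\delta_j^2).
\]
Since $\int K_1=1$ and $\int uK_1=0$, the mean of $\zeta$ is $\lambda-1+O(\varrho^2+\delta_m^2)$, and $\delta_m^2=O(L^{-7/12})$. The $m$ summands have disjoint supports, and the $j$th support has probability $O(\delta_j^2)$. The second moment is therefore $O(1/m)$.

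\step{Step 2.} We show that
\begin{equation}
\E[\check\psi|Z]=\Psi(\eta;\tilde\theta)-\hat\Psi-\hat\kappa(\tau-\hat\tau)+o_p(L^{-1/2}),\qquad
\E[|\check\psi-\psi|^2|Z]=o_p(1). \label{a:psi}
\end{equation}
By (\ref{eq:pair}), $\E[\hat\psi|Z]=\ip{\hat\alpha}{k^\lambda-k_{\hat g}}$, where
\[
k^\lambda(s)=\big(\lambda^{-1}k_1,\ k_2+t\lambda^{-1}k_1\big)(s/\lambda).
\]
Expand in $\lambda$. The difference between $k^\lambda$ and $k_g+(0,tk_1)-(\lambda-1)\dot k_g$ is $O(\varrho^2)$ for $s\le\min(1,\lambda)$. On the rest of $[0,1]$, which has length $O(\varrho)$, it is $O(\varrho)$. Its $L^2$ norm is thus $O(\varrho^{3/2})$. Moreover,
\[
(k_g-k_{\hat g})(s)=\int_0^{1-s}(1,\xi)(g-\hat g)(\xi)\,g(\xi+s)d\xi+\int_s^1(1,\xi-s)\hat g(\xi-s)\,(g-\hat g)(\xi)d\xi ,
\]
and differentiating in $s$ gives $\|\dot k_g-\dot k_{\hat g}\|_\infty\lesssim\varrho$. With (\ref{a:lin}) and $\cL_{\hat g}^*\hat\alpha=\hat w$,
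\[
\E[\hat\psi|Z]=\ip{\hat w}\gamma-(\lambda-1)\ip{\hat\alpha}{\dot k_{\hat g}}+O(\varrho^{3/2}).
\]
Combining this with (\ref{a:zeta}) and (\ref{eq:exp}) proves the first claim.

For the second claim, $D$ has a bounded density and $\E[Y_*^2|D,Z]$ is bounded. The function $\alpha$ is uniformly $L^2$-continuous in $(\eta,\theta)$, and dilation is uniformly continuous on a compact subset of $L^2$. Hence $\E[|\hat\psi-\psi|^2|Z]=o_p(1)$. The term in $\zeta$ is negligible by (\ref{a:zeta}).

\step{Step 3.} Since $\tau-\hat\tau$ is constant within blocks, $\hat\Pi$ annihilates the stacked vector $\hat\kappa(\tau-\hat\tau)$. By A3-(iii), $\hat\Pi-\Pi=O_p(\varrho)$. Also $f/\hat f=1+O(\varrho)$ and $\Psi(\eta;\tilde\theta)=\hat C(\tilde\theta-\theta_0)+O(\varrho^2)$.

Let $\hat a$ depend on the first subsample, with $\|\hat a-a\|_\infty=o_p(1)$ for a bounded $a$. Apply the first part of (\ref{a:psi}) to the mean of $\hat S(\hat a)$, and the second part, with Chebyshev's inequality, to its fluctuation. This gives
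\begin{equation}
\hat S(\hat a)=\Big(\int\hat a^\top\hat\Pi\hat C\,dx\Big)(\tilde\theta-\theta_0)+\Pn[a^\top\Pi\psi^+]+o_p(L^{-1/2}). \label{a:S}
\end{equation}
Taking $\hat a=\hat C$ gives the linear representation, since $\E[\psi|Z]=0$ and $n/L\to1$.

The variables $|\phi|^2$ are uniformly integrable along $P_L$. Indeed, $\alpha$ ranges over a compact subset of $L^2$, and $W$ is independent of $(D,Z)$ with bounded fourth moment. For the same reasons $\Sigma$ is continuous in the structure. The Lindeberg theorem gives the normal limit. The law of large numbers and (\ref{a:psi}) give consistency of the variance estimator.
\end{proof}

\subsection*{Results for Propositions \ref{prop:3} and \ref{prop:4}}

The collections satisfying A1, A2 and (\ref{eq:mom}) with $\theta_0\in\Theta$ form a compact metric space. Both A3 and (RC) define open subsets of it. For the uniqueness in A3-(ii), a second root under $P_L\to P$ would have to converge to $\theta_0$, and the full-rank Jacobian excludes this.

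For the next three lemmas assume A4. Constants may now depend on $P$. A {\em direction} is a triple $(A,\dot\tau,c)$ with the following properties:
\begin{itemize}
\item For each $I$, $A(\xi,z)$ is a finite sum of products of a $C_c^\infty(0,1)$ function of $\xi$ and a $C^R$ function of $x$.
\item $\dot\tau(z)$ is $C^R$ in $x$ and constant within blocks.
\item $c$ is bounded, with $\E[c(W)]=\E[Wc(W)]=0$.
\end{itemize}
A direction perturbs $(g,\tau,f_W)$ to $(g+\varepsilon A',\tau+\varepsilon\dot\tau,(1+\varepsilon c)f_W)$ and leaves $T$ and $f$ fixed. We put $t=\dot\tau/T$ and $\gamma=A-tg$.

Absorb the change in $\tau$ into $W$. By A4-(ii), the law of the latent variables is differentiable in quadratic mean. This property passes to the data, and the score is the conditional expectation of the latent score (van der Vaart, 1998, Section 25.5):
\begin{equation}
\sigma=\E\Big[\sum_j\frac{A'}g(\xi_j)-\dot\tau\frac{f_W'}{f_W}(W)+c(W)\,\Big|\,Y,Z\Big]. \label{a:score}
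\end{equation}

Fix $z$. Let $y_j=(Y_j-\tau)/T$, and let $\mu$ be the density of $W/T$. The density of $y$ is
\[
p(y)=\int_{\omega_-}^{\omega_+}\pi(\omega)d\omega,\qquad\pi(\omega)=\mu(\omega)\prod_jg(y_j-\omega),
\]
where $\omega_-=\max_jy_j-1$ and $\omega_+=\min_jy_j$. Let $\delta=\omega_+-\omega_-$. Let $s_1,\ldots,s_{I-2}\in(0,1-\delta)$ be the distances of the intermediate bids from the lowest one. The density of $(\delta,s)$ is $\asymp\delta$. For any $\gamma\in L^2[0,1]$, put $\beta=\gamma/g$ and
\[
\beta_-=\beta(\delta)+\sum_j\beta(s_j+\delta),\qquad\beta_+=\beta(1-\delta)+\sum_j\beta(s_j),\qquad\Delta_\gamma=\frac{\beta_--\beta_+}\delta .
\]
Note that $\Delta_\gamma$ depends on the bids only through their differences. Define $\sigma_\gamma$ by
\[
p\,\sigma_\gamma=\pi(\omega_-)\beta_--\pi(\omega_+)\beta_+
+\int_{\omega_-}^{\omega_+}\sum_j\beta(y_j-\omega)\Big\{\pi'(\omega)+\pi(\omega)\frac{g'}g(y_j-\omega)\Big\}d\omega .
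\]
Finally, let $\|\beta\|_*^2=\|\beta\|_2^2+[\beta]_1+(I-2)[\beta]_2$, where the last term is absent for $I=2$ and
\[
[\beta]_1=\int_0^1\frac{\{\beta(\delta)-\beta(1-\delta)\}^2}\delta d\delta,\qquad
[\beta]_2=\int_0^1\!\!\int_0^1\frac{\{\beta(\xi)-\beta(\tilde\xi)\}^2}{|\xi-\tilde\xi|}d\xi\,d\tilde\xi .
\]

\begin{lemma}\label{lem:score}
(i) The score (\ref{a:score}) equals $\sigma_\gamma+\E[c(W)|Y,Z]$.

(ii) For all $\gamma\in L^2$, $\E[(\sigma_\gamma-\Delta_\gamma)^2|Z]\lesssim\|\gamma\|_2^2$ and $\E[|\sigma_\gamma|\,|Z]\lesssim\|\gamma\|_2$.

(iii) $\|\beta\|_2^2+\E[\Delta_\gamma^2|Z]\asymp\|\beta\|_*^2$.
\end{lemma}

\begin{proof}
(i) Take $c=0$. Since $A=(\beta+t)g$,
\[
p\,\sigma=\int_{\omega_-}^{\omega_+}\Big\{-t\pi'+\pi\sum_j\big(\beta'+\beta g'/g\big)(y_j-\omega)\Big\}d\omega .
\]
Integrate the terms in $\beta'$ by parts, and use $\beta(0)=\beta(1)=-t$.

(ii) We have $|\pi(\omega_\pm)-p/\delta|\le\int_{\omega_-}^{\omega_+}|\pi'|$, $|\pi'|\lesssim\mu+|\mu'|$, and $p\asymp\int_{\omega_-}^{\omega_+}\mu$. Let $\mu_1=\mu+\mu'^2/\mu$, which is integrable. By the Cauchy--Schwarz inequality,
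\[
p\,(\sigma_\gamma-\Delta_\gamma)^2\lesssim\int_{\omega_-}^{\omega_+}\mu_1(\omega)\Big\{\beta_-^2+\beta_+^2+\sum_j\beta(y_j-\omega)^2\Big\}d\omega .
\]
Integrate over $y$. Use the coordinates $(\omega_+,\delta,s)$ for the first two terms, and $\xi_j=y_j-\omega$ for the last. The result is $O(\|\beta\|_2^2)$. Also $\E[|\Delta_\gamma|\,|Z]\asymp\int|\beta_--\beta_+|\,d\delta\,ds\lesssim\|\beta\|_2$.

(iii) We have $\E[\Delta_\gamma^2|Z]\asymp\int(\beta_--\beta_+)^2\delta^{-1}d\delta\,ds$. The region $\delta>1/2$ contributes $O(\|\beta\|_2^2)$. For $\delta\le1/2$, treat the $s_j$ as independent and uniform on $(0,1-\delta)$. The mean of $(\beta_--\beta_+)^2$ is then
\[
(I-2){\rm Var}\{\beta(s_1+\delta)-\beta(s_1)\}+\{\beta(\delta)-\beta(1-\delta)+(I-2)m_\delta\}^2 ,
\]
where $m_\delta=(\int_{1-\delta}^1\beta-\int_0^\delta\beta)/(1-\delta)$ is the mean increment. Since $m_\delta^2\lesssim\delta\|\beta\|_2^2$, integration against $d\delta/\delta$ proves the claim.
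\end{proof}

\begin{lemma}\label{lem:dense}
(i) If $\int\|\gamma/g\|_*^2dz<\infty$, there are directions $(A_n,0,0)$ with $A_n\to\gamma$ in $L^2(d\xi\,dz)$ and $\sigma_{A_n}\to\sigma_\gamma$ in $L^2(P)$.

(ii) For every admissible $\dot\tau$ there are directions $(A_n,\dot\tau,0)$ for which $\gamma_n\to0$ in $L^2(d\xi\,dz)$ and the scores tend to zero in $L^2(P)$.
\end{lemma}

\begin{proof}
We first show that $C_c^\infty(0,1)$ is dense for $\|\cdot\|_*$. Truncate $\beta$ at $\pm n$. The error is a 1-Lipschitz function of $\beta$ that tends to zero pointwise, so it tends to zero in $\|\cdot\|_*$ by dominated convergence. We may thus take $\beta$ bounded.

Let $\chi_\varepsilon$ equal one within $\varepsilon$ of $\{0,1\}$, equal zero beyond $2\varepsilon$, and be linear in between. It is symmetric about $1/2$, so $\|\chi_\varepsilon\beta\|_2^2+[\chi_\varepsilon\beta]_1\to0$ by dominated convergence. For $I\ge3$,
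\[
[\chi_\varepsilon\beta]_2\le2\iint\chi_\varepsilon(\xi)^2\frac{\{\beta(\xi)-\beta(\tilde\xi)\}^2}{|\xi-\tilde\xi|}+2\|\beta\|_\infty^2[\chi_\varepsilon]_2\to0,
\]
because $[\chi_\varepsilon]_2=O(\varepsilon\ln(1/\varepsilon))$. We may thus take $\beta$ compactly supported in $(0,1)$.

For functions supported in a fixed compact subinterval, $\|\beta\|_*^2$ is equivalent to
\[
\|\beta\|_2^2+(I-2)\int_0^1\|\beta(\cdot+\delta)-\beta\|^2_{L^2(\Real)}\frac{d\delta}\delta .
\]
Mollification converges in this norm, again by dominated convergence.

It follows that $\gamma/g$ can be approximated in $\int\|\cdot\|_*^2dz$ by finite sums $\beta_n$ of products of $C_c^\infty(0,1)$ functions and polynomials in $x$. Approximate each $\beta_ng$, uniformly together with its $\xi$-derivative, by a sum $A_n$ of the same type. Lemma \ref{lem:score} gives (i).

For (ii), apply (i) to $tg$, for which $\beta$ is constant in $\xi$. Then $\gamma_n=A_n-tg\to0$, and the score is $\sigma_{A_n}-\sigma_{tg}\to0$.
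\end{proof}

A direction need not respect (\ref{eq:mom}). Given a vector $\dot\theta$, we call the function
\[
\ip w\gamma+N(x)\dot\tau(x)+C(x)\dot\theta
\]
the {\em residual} of the direction. Here $\ip w\gamma$ is stacked over $I$, and $\dot\tau(x)$ has one entry per block.

\begin{lemma}\label{lem:path}
For any direction and any $\dot\theta$ there is a path with $\theta_\varepsilon=\theta_0+\varepsilon\dot\theta$, the same $f$, and heterogeneity density $(1+\varepsilon c)f_W$. Its score is the score of a direction with zero residual. It differs from the given score, in $L^2(P)$, by at most a constant times the $L^2(dx)$ norm of the given residual.
\end{lemma}

\begin{proof}
For each $x$, the map $(A,\dot\tau)\mapsto\ip w\gamma+N\dot\tau$ is onto $\Real^{q|\cI|}$. To see this, let $(l_I)$ be orthogonal to its range. Then $l_I^\top w=0$ for each $I$, and the sum of $l_I^\top\kappa$ over each block is zero. By (\ref{eq:w}), the first condition means that $l_I^\top M_v=c_IF^{I-2}$ for a constant $c_I$. Hence $l_I^\top\kappa=c_Ib(1)/(I-1)$. By A4-(iii), at most one $c_I$ per block is nonzero. So all the $c_I$ vanish, and then all the $l_I$ vanish.

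By compactness, there are finitely many pairs $(A,\dot\tau)$, not depending on $x$, whose images form a matrix $\mathsf J(x)$ of full row rank for every $x$. By the left side of (\ref{a:der}), $\mathsf J$ is $C^R$. Add these pairs, with coefficients $\mathsf J(x)^\top\vartheta(x)$, to $\varepsilon$ times the given direction.

The stacked moments at $\theta_0+\varepsilon\dot\theta$ are a continuously differentiable function of $(\varepsilon,\vartheta)\in\Real\times C^R$ near zero, with values in $C^R$. This is because $M$ is smooth and $C^R$ is a Banach algebra. The derivative in $\vartheta$ at zero is $\mathsf J\mathsf J^\top$, which is invertible. The implicit function theorem gives $\vartheta_\varepsilon$ for which (\ref{eq:mom}) holds exactly. Its derivative at zero is $-(\mathsf J\mathsf J^\top)^{-1}$ times the residual, which gives the claims about the score. For small $\varepsilon$, A1 and A2 hold by A4-(i), and A3 holds by openness.
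\end{proof}

\subsection*{Proposition \ref{prop:3}}

\begin{proof}
Since (RC) fails, there is $\dot\theta\ne0$ with $\Pi C\dot\theta\equiv0$. Then $\dot\tau=-(N^\top N)^{-1}N^\top C\dot\theta$ is $C^R$, and $N\dot\tau+C\dot\theta=0$. The directions of Lemma \ref{lem:dense}-(ii) therefore have vanishing residuals and vanishing scores. By Lemma \ref{lem:path}, for each integer $j$ there is a path with derivative $\dot\theta$, with $F_W$ and $f$ fixed, and with a score of norm at most $j^{-2}$.

Evaluate this path at $\varepsilon=j/\sqrt L$. By differentiability in quadratic mean,
\[
\limsup_L\ L\int\big(\sqrt{dP_\varepsilon}-\sqrt{dP}\big)^2\le\frac1{4j^2}.
\]
Let $j=j_L\to\infty$ slowly enough. The resulting structures converge to $P$, and the Hellinger distance between the laws of the sample tends to zero. So does the total variation distance. Finally, $\sqrt L|\theta_L-\theta_0|=j_L|\dot\theta|\to\infty$.
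\end{proof}

\subsection*{Proposition \ref{prop:4}}

\begin{proof}
Step 1 treats the estimator. Steps 2--5 assume A4 and prove the bound.

\step{Step 1.} By (\ref{a:S}), the statistic (\ref{eq:type1}) has influence function
\begin{equation}
a^\top\Pi\psi^++\Big(\int a^\top\Pi C\,dx\Big)\phi . \label{a:r1}
\end{equation}
The proof of (\ref{a:psi}) applies to $\Phi_u$, with $\kappa=0$. Hence
$\Pn[o(\hat\Phi_u+\check\psi_u)]=\Pn[o(\Phi_u+\psi_u)]+o_p(L^{-1/2})$,
and (\ref{eq:type2}) has influence function
\begin{equation}
\E[\tilde o\,\Phi_{\tilde u}]\,o\,\Xi_u-\E[o\,\Phi_u]\,\tilde o\,\Xi_{\tilde u},\qquad
\Xi_u=e^{{\rm i}u^\top Y}-\cF_W\big(\textstyle\sum_ju_j\big)(\Phi_u+\psi_u). \label{a:r2}
\end{equation}
These are the components of $r_J$. All have mean zero given $Z$.

As in Proposition \ref{prop:2}, $\hat\theta_J$ is asymptotically linear along every $P_L\to P$, with influence function
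\[
\phi_J=\phi-\E[\phi\,r_J^\top]\big(\E[r_Jr_J^\top]+J^{-1}{\rm Id}\big)^{-1}r_J .
\]
Its variance is continuous in the structure, so $\hat\theta_J$ is regular. By Le Cam's third lemma, $\E[\phi_J\sigma]=\dot\theta$ for every path with score $\sigma$. The ridge coefficients minimize $\E|\phi-\Lambda r_J|^2+|\Lambda|^2/J$ over $\Lambda$. Thus $\E|\phi_J|^2\to\E|\phi^*|^2$, and $\phi_J\to\phi^*$ in $L^2(P)$. In particular,
\begin{equation}
\E[\phi^*\sigma]=\dot\theta\quad\text{for every path.} \label{a:grad}
\end{equation}

The structures satisfying (RC) form an open subset of a compact metric space. They are therefore an increasing union of compact sets $\mathcal P_J$. The expansion of $\sqrt L(\hat\theta_J-\theta_0)$ holds along every convergent sequence, hence uniformly on $\mathcal P_J$. Choose increasing integers $L_J$ such that, on $\mathcal P_J$ and for $L\ge L_J$, its remainder exceeds $1/J$ with probability at most $1/J$. Put $J_L=\max\{J:L_J\le L\}$. Then $\hat\theta^*$ has the stated representation at every structure satisfying (RC). It is regular by (\ref{a:grad}) and Le Cam's third lemma.

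\step{Step 2.} Let $\mathcal T$ be the linear space of scores of directions that have zero residual for some $\dot\theta$. By Lemma \ref{lem:path}, these are scores of paths. We will prove the following claim:
\begin{equation}
\sigma\in L^2(P),\quad\E[\sigma|Z]=0,\quad\sigma\perp\mathcal R\quad\Longrightarrow\quad\sigma\in\overline{\mathcal T}. \label{a:claim}
\end{equation}
Given (\ref{a:claim}), the components of $\phi^*$ lie in $\overline{\mathcal T}$. With (\ref{a:grad}), this makes $\phi^*$ the efficient influence function. The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that, for a linear space of scores, the limit law of a regular estimator is a convolution with the centered normal law whose variance is that of the efficient influence function. This is the bound. By Lemma \ref{lem:path} every $\dot\theta$ occurs in (\ref{a:grad}), so $\Sigma^*$ is positive definite.

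To prove (\ref{a:claim}), we first recover a perturbation from a score. Write $\psi[w]$ for (\ref{eq:psi}) with an arbitrary weight $w\in L^2[0,1]$. By Lemma \ref{lem:op}, $w\mapsto\psi[w]$ is bounded in conditional mean square. So any $\sigma\in L^2(P)$ determines a function $\gamma[\sigma]$ through
\[
\E\big[\sigma\,\psi[w]\mid Z\big]=\ip w{\gamma[\sigma]}\quad\text{for all }w,
\]
and $\sigma\mapsto\gamma[\sigma]$ is continuous from $L^2(P)$ to $L^2(d\xi\,dz)$. Differentiate (\ref{eq:pair}), and use $\cL_g^*\alpha=w$ and $\cL_gg=-(0,k_1)$. This gives
\begin{equation}
\gamma[\sigma_\gamma]=\gamma,\qquad\gamma\big[\E[c(W)|Y,Z]\big]=-\E[Wc(W)]\,g/T . \label{a:rec}
\end{equation}
The first identity holds for directions, and extends by Lemma \ref{lem:dense} to all $\gamma$ with $\int\|\gamma/g\|_*^2dz<\infty$. The second holds for every $c\in L^2(F_W)$ with mean zero.

\step{Step 3.} Let $\sigma$ be as in (\ref{a:claim}). Put $\gamma=\gamma[\sigma]$ and $\sigma_1=\sigma-\sigma_\gamma$, which is integrable by Lemma \ref{lem:score}-(ii). We show that $\sigma_1$ satisfies a convolution identity and is square integrable.

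We have $\E[\sigma_\gamma e^{{\rm i}u^\top Y}|Z]=\cF_W(\sum_ju_j)\ip{w_u}\gamma$. This follows by differentiation when $\gamma\in C_c^\infty(0,1)$, and by continuity in general. Hence
\[
\E[\sigma\,\Xi_u|Z]=\E[\sigma_1e^{{\rm i}u^\top Y}|Z],
\]
and taking $u=0$ gives $\E[\sigma_1]=0$.

Write an observation as $(Y_1,\bd)$, where $\bd=(Z,Y_2-Y_1,\ldots,Y_I-Y_1)$. Let $p^0_\bd(\cdot)$ be the joint density of $(Y_1,\bd)$ when $W=0$, viewed as a function of $Y_1$. The actual density is $p_\bd=f_W*p_\bd^0$. Put $\rho_\bd=\sigma_1p_\bd$, and consider the integrable function $\rho_\bd*p^0_{\tilde\bd}-\rho_{\tilde\bd}*p^0_\bd$.

Orthogonality of $\sigma$ to (\ref{a:r2}) says that the Fourier transform of this function in all the bid variables vanishes at rational frequencies, after integration against any monomial in $(x,\tilde x)$. By continuity, the Weierstrass theorem and Fourier uniqueness,
\begin{equation}
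\rho_\bd*p^0_{\tilde\bd}=\rho_{\tilde\bd}*p^0_\bd\quad\text{for almost all }(\bd,\tilde\bd). \label{a:conv}
\end{equation}
Integrate over $Y_1$ and $\tilde\bd$. Since $\E[\sigma_1]=0$, we get $\E[\sigma_1|\bd]=0$. Therefore
\[
\Delta_\gamma=\E[\sigma|\bd]-\E[\sigma_\gamma-\Delta_\gamma|\bd]\in L^2(P).
\]
By Lemma \ref{lem:score}, $\int\|\gamma/g\|_*^2dz<\infty$ and $\sigma_1\in L^2(P)$. By (\ref{a:rec}), $\gamma[\sigma_1]=0$.

\step{Step 4.} We show that $\sigma_1$ is a limit of scores of directions $(0,0,c_n)$. We measure perturbations $\rho$ of the density in the norm $(\int\rho^2/p)^{1/2}$, which is the $L^2(P)$ norm of $\rho/p$.

Choose points $\tilde\bd_n$ whose window length $\delta$ tends to zero, for which (\ref{a:conv}) holds for almost all $\bd$, and for which $\rho_{\tilde\bd_n}\in L^2(\Real)$. The last property holds almost everywhere because $p$ is bounded. Normalize and translate $p^0_{\tilde\bd_n}$ to obtain probability densities $\iota_n$ whose supports shrink to $\{0\}$. Then (\ref{a:conv}) gives
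\[
\rho_\bd*\iota_n=\dot f_n*p_\bd^0
\]
for some $\dot f_n\in L^2(\Real)$ that does not depend on $\bd$. When $Y_1$ is confined to a bounded set we have $p\asymp\delta$, since $f_W$ is positive and continuous, and $\delta$ depends only on $\bd$. So $\rho*\iota_n\to\rho$ in norm on every such set.

To control the tails, we construct an operator on densities that multiplies $\dot f_n$ by a cutoff. Let $\chi\in C_c^\infty(\Real)$. In the coordinates $y$ of Lemma \ref{lem:score}, put $\chi_z(\omega)=\chi(T\omega)$ and solve
\[
\{\chi_z(\omega-\xi)-\chi_z(\omega)\}\,g(\xi)=\int_0^\xi\upsilon(\omega,s)\,g(\xi-s)\,ds,\qquad\xi\in[0,1].
\]
Since $g(0)\ge1/\bar c$, differentiation in $\xi$ gives a Volterra equation of the second kind. Its solution satisfies $|\upsilon|\lesssim\|\chi'\|_\infty$ and vanishes for $\omega$ outside a bounded set. Let $y^s$ be $y$ with its lowest coordinate reduced by $s$, and define
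\[
(\mathcal M_\chi\rho)(y)=\chi_z(\omega_+)\rho(y)+\int_0^\delta\upsilon(\omega_+,s)\,\rho(y^s)\,ds .
\]
Fubini's theorem and the equation for $\upsilon$ give
\[
\mathcal M_\chi(\dot f*p^0)=(\chi\dot f)*p^0\qquad\text{for every }\dot f\in L^2(\Real).
\]
Lowering the lowest bid shrinks the window $[\omega_-,\omega_+]$, so $p(y^s)\lesssim p(y)$. By Minkowski's inequality, the integral term in $\mathcal M_\chi$ has operator norm $O(\|\chi'\|_\infty)$.

Thus $\mathcal M_\chi$ is bounded, and it uses only the values of $\rho$ on a bounded set. Consequently
\[
\frac{\mathcal M_\chi\rho}p=\lim_n\frac{(\chi\dot f_n)*p^0}p=\lim_n\E\Big[\frac{\chi\dot f_n}{f_W}(W)\,\Big|\,Y,Z\Big]\quad\text{in }L^2(P).
\]
Now take $\chi(0)=1$ and replace $\chi$ by $\chi(\cdot/j)$. As $j\to\infty$, $\mathcal M_\chi\rho\to\rho$ in norm. Hence $\sigma_1=\lim\E[c_n(W)|Y,Z]$ for some $c_n\in L^2(F_W)$.

Since $\E[\sigma_1]=0$, we may center the $c_n$. Since $\gamma[\sigma_1]=0$, (\ref{a:rec}) gives $\E[Wc_n(W)]\to0$. Approximate $c_n$ by bounded functions, and subtract vanishing multiples of $1$ and ${\rm sign}(W)$. This makes $c_n$ bounded with $\E[c_n(W)]=\E[Wc_n(W)]=0$, as required.

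\step{Step 5.} By Steps 3 and 4 and Lemma \ref{lem:dense}-(i), there are directions $(A_n,0,c_n)$ with $A_n\to\gamma$ whose scores converge to $\sigma$. Put $\dot\theta=\E[\phi\sigma]$. Orthogonality to (\ref{a:r1}) gives $\int a^\top\Pi(\ip w\gamma+C\dot\theta)\,dx=0$ for all polynomial $a$. Hence
\[
\ip w\gamma+N\dot\tau+C\dot\theta=0\quad\text{for some }\dot\tau\in L^2(dx).
\]
Approximate $\dot\tau$ by polynomials $\dot\tau_n$. By Lemma \ref{lem:dense}-(ii), each $\dot\tau_n$ belongs to a direction whose $\gamma$ and score have norm at most $1/n$. Add that direction to $(A_n,0,c_n)$. The scores still converge to $\sigma$, and the residuals now tend to zero. Lemma \ref{lem:path} gives $\sigma\in\overline{\mathcal T}$, which proves (\ref{a:claim}).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{arm} Armstrong, T. B. (2013): ``Bounds in Auctions with Unobserved Heterogeneity,'' {\em Quantitative Economics}, 4, 377--415.
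\bibitem{agv} Aryal, G., M. F. Gabrielli, and Q. Vuong (2014): ``Semiparametric Estimation of First-Price Auction Models,'' arXiv:1407.7140.
\bibitem{bic} Bickel, P. J. (1982): ``On Adaptive Estimation,'' {\em Annals of Statistics}, 10, 647--671.
\bibitem{br} Bonhomme, S., and J.-M. Robin (2010): ``Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics,'' {\em Review of Economic Studies}, 77, 491--533.
\bibitem{cgl} Capitao-Miniconi, J., E. Gassiat, and L. Leh\'ericy (2024): ``Deconvolution of Repeated Measurements Corrupted by Unknown Noise,'' arXiv:2409.02014.
\bibitem{cha} Chamberlain, G. (1987): ``Asymptotic Efficiency in Estimation with Conditional Moment Restrictions,'' {\em Journal of Econometrics}, 34, 305--334.
\bibitem{cz} Chen, L., and M. Zhang (2025): ``Faster Uniform Convergence Rates for Deconvolution Estimators from Repeated Measurements,'' {\em Econometric Theory}, 41, 1196--1228.
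\bibitem{ew} Evdokimov, K., and H. White (2012): ``Some Extensions of a Lemma of Kotlarski,'' {\em Econometric Theory}, 28, 925--932.
\bibitem{gz} Grundl, S., and Y. Zhu (2019): ``Identification and Estimation of Risk Aversion in First-Price Auctions with Unobserved Auction Heterogeneity,'' {\em Journal of Econometrics}, 210, 363--378.
\bibitem{gl} Guerre, E., and Y. Luo (2026): ``Nonparametric Identification of First-Price Auction with Unobserved Competition: A Density Discontinuity Framework,'' {\em Journal of Econometrics}, 258, 106345.
\bibitem{gpv} Guerre, E., I. Perrigne, and Q. Vuong (2000): ``Optimal Nonparametric Estimation of First-Price Auctions,'' {\em Econometrica}, 68, 525--574.
\bibitem{hp} Hirano, K., and J. R. Porter (2003): ``Asymptotic Efficiency in Parametric Structural Models with Parameter-Dependent Support,'' {\em Econometrica}, 71, 1307--1338.
\bibitem{ksu} Kato, K., Y. Sasaki, and T. Ura (2021): ``Robust Inference in Deconvolution,'' {\em Quantitative Economics}, 12, 109--142.
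\bibitem{kot} Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' {\em Pacific Journal of Mathematics}, 20, 69--76.
\bibitem{kra} Krasnokutskaya, E. (2011): ``Identification and Estimation of Auction Models with Unobserved Heterogeneity,'' {\em Review of Economic Studies}, 78, 293--327.
\bibitem{ko} Kurisu, D., and T. Otsu (2022): ``On the Uniform Convergence of Deconvolution Estimators from Repeated Measurements,'' {\em Econometric Theory}, 38, 172--193.
\bibitem{lv} Li, T., and Q. Vuong (1998): ``Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators,'' {\em Journal of Multivariate Analysis}, 65, 139--165.
\bibitem{luo} Luo, Y. (2026): ``A Tail-Geometric Approach to Kotlarski's Lemma with Order Statistics,'' arXiv:2611.23642.
\bibitem{new} Newey, W. K. (1994): ``The Asymptotic Variance of Semiparametric Estimators,'' {\em Econometrica}, 62, 1349--1382.
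\bibitem{ps} Pinkse, J., and K. Schurter (2019): ``Estimation of Auction Models with Shape Restrictions,'' arXiv:1912.07466.
\bibitem{vdv} van der Vaart, A. W. (1998): {\em Asymptotic Statistics}, Cambridge University Press.
\bibitem{woo} Woodroofe, M. (1972): ``Maximum Likelihood Estimation of a Translation Parameter of a Truncated Distribution,'' {\em Annals of Mathematical Statistics}, 43, 113--122.
\end{thebibliography}

\end{document}
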